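# A short proof of the saddle point theorems for one-shot Gaussian estimation under proactive jamming

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor pays to report a Gaussian vector to a remote estimator, while a jammer that cannot sense the channel pays to block it. Zhang and Vasconcelos found a saddle point of this zero-sum game with quadratic distortion, both for a point-to-point channel and for a limiting model of a large network of sensors with a common policy. We give a short, self-contained proof of both results, for every dimension, every positive definite covariance and all nonnegative costs. The nonconvex step is settled by one observation: a ball that is not centered at the mean cannot have its own center as its Gaussian centroid. The point-to-point equilibrium is then checked directly, and the network equilibrium follows from it by raising the price of a transmission.

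## I. Introduction

A sensor on a shared wireless network can save energy by reporting only unusual measurements. Its silence is then informative. The best estimate after a silence depends on the transmission rule, and the best transmission rule depends on that estimate. The joint design is nonconvex, so when a jammer is added, the standard minimax theorems do not supply an equilibrium.

Zhang and Vasconcelos nevertheless constructed saddle points in [1] for Gaussian observations and a *proactive* jammer, which acts without sensing the channel. Their point-to-point result is Theorem 3 of [1], extended to vectors in Appendix A there. Their result for large-scale networks is Theorem 5, stated for scalars.¹ These are the results we reprove. We do not consider their numerical study of reactive jamming.

The main difficulty is to show that the mean minimizes an expected truncated squared error. For symmetric unimodal scalar sources, problems of this kind were solved by Lipsa and Martins in [3] using majorization, and by Zhang and Vasconcelos in [4] using the Hardy–Littlewood inequality. The vector proof in [1] first treats scalars, then signs each partial derivative for a diagonal covariance by slicing the integral, and finally rotates coordinates. The inequality also follows from Anderson's theorem on translates of symmetric convex sets, which is proved in [5] from the Brunn–Minkowski inequality. A closely related problem in statistics, the trimmed mean of an elliptical distribution, was studied by García-Escudero et al. in [6]. The inequality is therefore not new, but we use none of these results.

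Our argument is closest to that of Molin and Hirche in [7]. For symmetric unimodal scalar noise, they showed that alternately optimizing the sensor and the estimator converges to the symmetric design. We need only the fixed point equation of this iteration, which is Lloyd's centroid condition [8]. As in [1] and [7], we compare the density at reflected points. The step added here is to test the centroid condition in the direction $\Sigma^{-1}(a-\mu)$, where $a$ is the candidate estimate, $\mu$ the mean and $\Sigma$ the covariance. This produces an integrand of one sign in every dimension. For networks we use the multiplier introduced in [1], together with the classical sufficiency argument of Everett [9].

The proof is simplified in three places:

1. The optimal estimator is obtained from one integral identity. No separate scalar case, diagonalization, rearrangement inequality or convex geometry is needed.
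2. The point-to-point saddle point is verified directly, without differentiating an optimized cost with respect to the jamming probability.
3. The large-scale theorem is deduced from the point-to-point theorem. This removes the six-case maximization of a dual function in [1, Theorem 4 and Appendix B].

¹ Theorem numbers and comparisons refer to the arXiv text [1]. We have not compared our proof with the text of the journal version [2].

## II. System Model

We recall the model of [1]. A sensor observes $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is positive definite. Let $f$ be the density of $X$.

### A. Transmitter and jammer

A transmission policy is a measurable map $\gamma:\mathbb R^m\to[0,1]$. Given $X=x$, the sensor sends $x$ with probability $\gamma(x)$, at a cost $c\ge0$. Independently, the jammer blocks the channel with probability $\varphi\in[0,1]$, at a cost $d\ge0$.

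### B. Receiver

When the channel is blocked, the receiver sees a collision and outputs $\hat x_1$. Otherwise it outputs $x$ if $x$ was sent, and $\hat x_0$ if nothing was sent. Altering a delivered value can only add error, so an estimation policy is a pair $\eta=(\hat x_0,\hat x_1)\in\mathbb R^{2m}$. Define

$$
p(\gamma)=\mathbf E[\gamma(X)],\qquad D(\gamma,a)=\mathbf E\big[(1-\gamma(X))\|X-a\|^2\big].
$$

The mean squared error, plus the expected transmission cost, minus the expected jamming cost, equals

$$
\mathcal J_c\big((\gamma,\eta),\varphi\big)=(1-\varphi)D(\gamma,\hat x_0)+c\,p(\gamma)+\varphi\big(\mathbf E\|X-\hat x_1\|^2-d\big).\tag{1}
$$

A coordinator chooses $(\gamma,\eta)$ to minimize it, and the jammer chooses $\varphi$ to maximize it.

**Definition 1 (Saddle point).** The triple $(\gamma^\star,\eta^\star,\varphi^\star)$ is a saddle point of an objective $\mathcal J$ if, for all $\gamma$, $\eta$ and $\varphi$,

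$$
\mathcal J\big((\gamma^\star,\eta^\star),\varphi\big)\le\mathcal J\big((\gamma^\star,\eta^\star),\varphi^\star\big)\le\mathcal J\big((\gamma,\eta),\varphi^\star\big).
$$

### C. Threshold policies

For $t\in[0,\infty]$, let

$$
\gamma_t(x)=\mathbf 1\big(\|x-\mu\|^2>t\big),\qquad \eta^\star=(\mu,\mu).
$$

In particular, $\gamma_\infty$ never transmits. Put $R=\|X-\mu\|^2$ and

$$
V=\mathbf E[R],\qquad Q(t)=\mathbf P(R>t),\qquad M(t)=\mathbf E\big[R\,\mathbf 1(R>t)\big].
$$

Since $X$ has a positive density, $Q$ and $M$ are continuous and strictly decreasing on $[0,\infty]$. They start at $1$ and $V$, respectively, and end at $0$. We will also use

$$
\mathbf E\|X-\hat x_1\|^2=V+\|\hat x_1-\mu\|^2.\tag{2}
$$

## III. Point-to-point channels

### A. The coordinator's problem

We first minimize $D(\gamma,a)+t\,p(\gamma)$ over $\gamma$ and $a$, for a fixed price $t\in[0,\infty)$. Let

$$
H_t(a)=\mathbf E\big[\min\{\|X-a\|^2,\,t\}\big].
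$$

**Proposition 1 (Best transmission policy for a given estimate).** For all $\gamma$ and $a$,

$$
D(\gamma,a)+t\,p(\gamma)\ge H_t(a),
$$

with equality if and only if $\gamma(x)=\mathbf 1(\|x-a\|^2>t)$ almost everywhere.

*Proof:* The number $(1-\gamma(x))\|x-a\|^2+\gamma(x)t$ is a weighted average of $\|x-a\|^2$ and $t$, so it is at least their minimum. Outside the null set where the two coincide, equality means that all the weight is on the smaller one. ∎

**Theorem 1 (The mean is the optimal estimate).** For $0<t<\infty$, the mean $\mu$ is the unique minimizer of $H_t$.

*Proof:* Translate so that $\mu=0$. By bounded convergence, $H_t$ is continuous and tends to $t$ at infinity. Since $H_t(0)<t$, a minimizer exists. Let $a$ be any minimizer, and set

$$
\gamma(x)=\mathbf 1(\|x-a\|^2>t),\qquad B=\{z:\|z\|^2\le t\}.
$$

By Proposition 1, the pair $(\gamma,a)$ minimizes $D+tp$ over all pairs. In particular, with $\gamma$ held fixed, the quadratic

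$$
b\mapsto D(\gamma,b)=\int_B\|a+z-b\|^2f(a+z)\,\mathrm dz
$$

is smallest at $b=a$. This gives the centroid condition

$$
\int_B z\,f(a+z)\,\mathrm dz=0.\tag{3}
$$

Substituting $-z$ for $z$ shows that $\int_B z\,f(a-z)\,\mathrm dz=0$ as well. Subtract the two identities and take the inner product with $v=\Sigma^{-1}a$:

$$
\int_B v^{\mathsf T}z\,\big[f(a-z)-f(a+z)\big]\,\mathrm dz=0.\tag{4}
$$

The Gaussian density satisfies

$$
f(a-z)=e^{2v^{\mathsf T}z}f(a+z),\tag{5}
$$

so the integrand in (4) is strictly positive wherever $v^{\mathsf T}z\neq0$. If $v$ were nonzero, this would hold almost everywhere on $B$, contradicting (4). Hence $v=0$, and so $a=0$. ∎

Proposition 1 and Theorem 1 give, for all $\gamma$, all $a$ and $0\le t<\infty$,

$$
D(\gamma,a)+t\,p(\gamma)\ \ge\ D(\gamma_t,\mu)+t\,p(\gamma_t).\tag{6}
$$

The case $t=0$ holds because the right side is then zero.

### B. The saddle point

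Define

$$
l_\varphi=\min\{t\in[0,\infty]:M(t)\le d\}.
$$

By continuity, $M(l_\varphi)=d$ whenever $l_\varphi>0$. Moreover, $l_\varphi=\infty$ exactly when $d=0$. We read $c/\infty$ as $0$.

**Theorem 2 (Saddle point for a point-to-point channel).** Let $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $c,d\ge0$. Set

$$
t=\max\{c,l_\varphi\},\qquad
\varphi^\star=\begin{cases}0,&\text{if } l_\varphi\le c,\\ 1-c/l_\varphi,&\text{if } l_\varphi>c.\end{cases}
$$

Then $(\gamma_t,\eta^\star,\varphi^\star)$ is a saddle point of $\mathcal J_c$.

*Proof:* **The jammer** – From (1),

$$
\mathcal J_c\big((\gamma_t,\eta^\star),\varphi\big)=V-M(t)+c\,Q(t)+\varphi\,\big(M(t)-d\big).
$$

The slope $M(t)-d$ is nonpositive because $t\ge l_\varphi$. If $\varphi^\star>0$, then $t=l_\varphi>0$ and the slope is zero. In either case $\varphi^\star$ is a maximizer.

**The coordinator** – If $d>0$, then $t$ is finite and $c=(1-\varphi^\star)t$. Therefore

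$$
\mathcal J_c\big((\gamma,\eta),\varphi^\star\big)=(1-\varphi^\star)\big[D(\gamma,\hat x_0)+t\,p(\gamma)\big]+\varphi^\star\big[\mathbf E\|X-\hat x_1\|^2-d\big].\tag{7}
$$

By (6) and (2), the pair $(\gamma_t,\eta^\star)$ minimizes both brackets. If $d=0$, then $t=\infty$ and $\varphi^\star=1$. The objective is then $c\,p(\gamma)+\mathbf E\|X-\hat x_1\|^2$, which $(\gamma_\infty,\eta^\star)$ minimizes. ∎

**Remark 1.** This contains [1, Theorem 3] and its vector extension. If $M(c)<d$, then $t=c$ and $\varphi^\star=0$, which is the first case there. If $M(c)\ge d$ and $c,d>0$, then $\varphi^\star$ is the unique solution in $[0,1)$ of $M(c/(1-\varphi))=d$, and $t=c/(1-\varphi^\star)$. This is the second case. When $d=0$, or when $c=0$ and $d<V$, that equation has no solution in $[0,1)$, and Theorem 2 gives a saddle point with $\varphi^\star=1$.

## IV. Large-scale networks

### A. Objective function

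Now let many sensors with independent, identically distributed observations use a common pair $(\gamma,\eta)$. The channel can carry a fraction $\bar\kappa\in(0,1)$ of them, and a larger load causes a collision. The large-scale objective of [1, Section IV-B] is

$$
\mathcal J_\infty\big((\gamma,\eta),\varphi\big)=
\begin{cases}
\mathcal J_c\big((\gamma,\eta),\varphi\big),&\text{if } p(\gamma)\le\bar\kappa,\\[2pt]
\mathbf E\|X-\hat x_1\|^2+c\,p(\gamma)-d\varphi,&\text{if } p(\gamma)>\bar\kappa.
\end{cases}\tag{8}
$$

We take (8) as the definition of the game. As in [1], a load of exactly $\bar\kappa$ counts as supported, although at that load (8) need not be the limit of the finite-network costs.

### B. Characterization of a saddle point

Let $l_\lambda\in(0,\infty)$ be the unique solution of $Q(l_\lambda)=\bar\kappa$.

**Theorem 3 (Saddle point for a large-scale network).** Under the assumptions of Theorem 2, let $\bar\kappa\in(0,1)$ and

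$$
t=\max\{c,l_\varphi,l_\lambda\}.
$$

Choose the jamming probability as follows:

- (i) if $l_\varphi<t$, take $\varphi^\star=0$;
- (ii) if $l_\lambda<l_\varphi=t$, take $\varphi^\star=1-c/t$;
- (iii) if $l_\lambda=l_\varphi=t$, take any $\varphi^\star\in[0,1-c/t]$.

Then $(\gamma_t,\eta^\star,\varphi^\star)$ is a saddle point of $\mathcal J_\infty$.

*Proof:* This triple is the one that Theorem 2 gives for a suitable transmission cost $c'\ge c$. If $l_\lambda<t$, then $t=\max\{c,l_\varphi\}$ and we take $c'=c$. If $l_\lambda=t$, we take $c'=(1-\varphi^\star)t$. Indeed, in case (i) this gives $c'=t>l_\varphi$, and in case (iii) it gives $c\le c'\le l_\varphi$ and $\varphi^\star=1-c'/l_\varphi$.

Put $\lambda=c'-c\ge0$, so that $\mathcal J_c=\mathcal J_{c'}-\lambda\,p(\gamma)$. We have $p(\gamma_t)=Q(t)\le\bar\kappa$, with equality if $\lambda>0$.

**The jammer** – At $(\gamma_t,\eta^\star)$, the objectives $\mathcal J_\infty$ and $\mathcal J_{c'}$ differ by a constant that does not depend on $\varphi$. By Theorem 2, $\varphi^\star$ maximizes both.

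**The coordinator** – If $p(\gamma)\le\bar\kappa$, Theorem 2 gives

$$
\begin{aligned}
\mathcal J_\infty\big((\gamma,\eta),\varphi^\star\big)&=\mathcal J_{c'}\big((\gamma,\eta),\varphi^\star\big)-\lambda\,p(\gamma)\\
&\ge\mathcal J_{c'}\big((\gamma_t,\eta^\star),\varphi^\star\big)-\lambda\bar\kappa\\
&=\mathcal J_\infty\big((\gamma_t,\eta^\star),\varphi^\star\big).
\end{aligned}
$$

If $p(\gamma)>\bar\kappa$, the cost is at least $V-d\varphi^\star$, by (8) and (2). This is the cost of the silent pair $(\gamma_\infty,\eta^\star)$, to which the preceding inequality applies. ∎

**Remark 2.** Since $p(\gamma_t)\le\bar\kappa$, the triple remains a saddle point when the coordinator is constrained to $p(\gamma)\le\bar\kappa$, as in [1, Theorem 5]. Table I recovers the six cases of that theorem. To read it, note that $Q(c)\ge\bar\kappa$ is equivalent to $c\le l_\lambda$, and that $M(c)\ge d$ implies $c\le l_\varphi$. If instead $M(c)<d$, then $l_\varphi\le c$, and also $l_\varphi<t$ because $t>0$ and $M(t)<d$.

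**Table I.** The cases of [1, Theorem 5] as instances of Theorem 3.

| Case in [1] | Conditions | Case here | $t$ | $\varphi^\star$ |
|---|---|---|---|---|
| 1 | $Q(c)<\bar\kappa$, $M(c)<d$ | (i) | $c$ | $0$ |
| 2 | $Q(c)\ge\bar\kappa$, $M(c)<d$ | (i) | $l_\lambda$ | $0$ |
| 3 | $Q(c)<\bar\kappa$, $M(c)\ge d$ | (ii) | $l_\varphi$ | $1-c/l_\varphi$ |
| 4.a | $Q(c)\ge\bar\kappa$, $M(c)\ge d$, $l_\lambda=l_\varphi$ | (iii) | $l_\lambda$ | any in $[0,1-c/l_\varphi]$ |
| 4.b | $Q(c)\ge\bar\kappa$, $M(c)\ge d$, $l_\lambda>l_\varphi$ | (i) | $l_\lambda$ | $0$ |
| 4.c | $Q(c)\ge\bar\kappa$, $M(c)\ge d$, $l_\lambda<l_\varphi$ | (ii) | $l_\varphi$ | $1-c/l_\varphi$ |

## V. Concluding remarks and future work

Both saddle point theorems rest on the fact that only the mean satisfies the centroid condition (3). The equilibrium threshold is the smallest one that covers the transmission cost, leaves the jammer no gain from attacking and, in a network, respects the capacity.

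The proof uses the independence of jamming and transmission, which separates $\hat x_0$ from $\hat x_1$ in (7). Against a reactive jammer, the silent region depends on both symbols and need not be centered at $\hat x_0$. Our argument does not decide whether that game has a saddle point.

## Appendix A: Extension to other sources

Neither appendix is needed for the proofs above.

**Singular covariance** – Theorems 2 and 3 also hold when $\Sigma$ is singular and nonzero. In that case $X$ is a nondegenerate Gaussian vector in the affine space $\mu+\operatorname{range}(\Sigma)$. Projecting $\hat x_0$ and $\hat x_1$ orthogonally onto this space cannot increase the objective, so it suffices to apply the theorems within it.

**Elliptical densities** – Theorems 1–3 also hold when $\mathbf E\|X\|^2<\infty$ and

$$
f(x)=g\big((x-\mu)^{\mathsf T}\Sigma^{-1}(x-\mu)\big),
$$

where $\Sigma$ is positive definite and $g$ is positive and strictly decreasing. Apart from (5), the proofs used only that $X$ has a positive density, mean $\mu$ and a finite second moment. In place of (5), take $\mu=0$ and note that

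$$
(a+z)^{\mathsf T}\Sigma^{-1}(a+z)-(a-z)^{\mathsf T}\Sigma^{-1}(a-z)=4\,v^{\mathsf T}z.
$$

Thus $f(a-z)-f(a+z)$ again has the sign of $v^{\mathsf T}z$, and (4) forces $v=0$.

## Appendix B: Uniqueness for point-to-point channels

For $c,d>0$, the saddle point in Theorem 2 is unique, up to changing $\gamma$ on a null set and, when $\varphi^\star=0$, possibly changing the unused symbol $\hat x_1$.

*Proof:* Here $0<t<\infty$ and $\varphi^\star<1$. Let $(\gamma,\eta,\varphi)$ be any saddle point. Applying Definition 1 to both saddle points gives

$$
\begin{aligned}
\mathcal J_c\big((\gamma_t,\eta^\star),\varphi^\star\big)&\le\mathcal J_c\big((\gamma,\eta),\varphi^\star\big)\le\mathcal J_c\big((\gamma,\eta),\varphi\big)\\
&\le\mathcal J_c\big((\gamma_t,\eta^\star),\varphi\big)\le\mathcal J_c\big((\gamma_t,\eta^\star),\varphi^\star\big),
\end{aligned}
$$

so equality holds throughout.

Hence $(\gamma,\eta)$ minimizes (7). Proposition 1 and Theorem 1 then give $\hat x_0=\mu$ and $\gamma=\gamma_t$ almost everywhere. If $\varphi^\star>0$, then (2) gives $\hat x_1=\mu$.

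Likewise, $(\gamma_t,\eta^\star)$ is a best response to $\varphi$. This excludes $\varphi=1$, since silence would then save $c\,Q(t)>0$. The equality case of Proposition 1, at the price $c/(1-\varphi)$, now forces $c/(1-\varphi)=t$. Therefore $\varphi=\varphi^\star$. ∎
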